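# LIMITS OF THE LP-BASED APPROACH TO RING LOADING WITH SEVERAL TRAFFIC SCENARIOS

Claude

*Autonomous unpublished manuscript*

**Abstract** We study ring loading with integer demand splitting when one routing must serve several traffic scenarios. Each scenario is a subset of the commodities, and none contains another. Commodities that belong to the same scenarios form a class. The incidence of classes and scenarios is the *pattern*, and its *width* $\omega$ is the largest number of classes in a scenario. We show that the additive gap of the LP relaxation is at most $\omega$, and that with $S$ scenarios it can be arbitrarily close to $S$. For every fixed pattern, linear programs strengthened by parity give, in polynomial time, a routing within an additive error $2\lfloor(\omega-1)/2\rfloor$ of the optimum. This error is best possible: for every $\omega\ge3$, there is a fixed pattern of width $\omega$ for which any smaller error is NP-hard to guarantee. Moreover, the exact problem is strongly NP-hard for every pattern of width at least 3. In particular, it is polynomial for two scenarios and NP-hard for three. Finally, for every pattern with at least two scenarios, the convex hull of the optimal routings can require extended formulations of exponential size.

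**Keywords:** Network flow, integer programming, ring loading problem, traffic scenarios, inapproximability, extended formulation

## 1. Introduction

In a bidirectional self-healing ring, the traffic between two nodes may be sent either way around the ring. All links are equipped alike, so the busiest link determines the capacity to be installed. The Ring Loading Problem with integer demand splitting (RLP) asks how to divide each demand between the two directions, in whole units, so that this capacity is smallest.

A planner often has more than one traffic forecast. Some services run only by day and others only by night, and some customers may never subscribe. If circuits are not rerouted when the traffic changes, one routing has to serve every forecast. In the problem studied here, which we call SRLP, we are given several sets of commodities, called scenarios. We seek one integer routing that minimizes the largest load over all links and all scenarios. The same scenario model has been studied for scheduling on two machines [4].

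For RLP, Vachani et al. [13] gave a polynomial algorithm, and Myung [8] and Wang [14] gave faster ones. Park, Lee and Park [11] took an LP-based approach. They showed that the gap of the LP relaxation is at most 1, and that adding quadratically many parity inequalities yields an LP that determines the optimal value. Their results allow integer bounds on the routing variables, which they motivate by what-if studies under different traffic scenarios. They also asked for the convex hull of the feasible solutions, and a description of linear size was later obtained [6].

All of these results treat one scenario at a time. It is natural to ask how much of the approach survives when the scenarios share a routing. We know of no earlier answer for rings.

The answer depends on how the scenarios overlap. Let $\omega$ be the width, defined precisely in section 2, and let
$$\Delta(\omega)=2\lfloor(\omega-1)/2\rfloor$$
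be the largest even integer below $\omega$. Write $z_{IP}$ and $z_{LP}$ for the optimal values of SRLP and of its LP relaxation.

In section 2, we show that $z_{IP}-z_{LP}\le\omega$, and we bound the worst gap from below by a matrix rank. The two bounds agree for all patterns of width at most 3 and for all scenario trees. With $S$ scenarios, the gap can approach $S$.

In section 3, we give an LP-based algorithm with additive error $\Delta(\omega)$, polynomial for each fixed pattern. It is exact when $\omega\le2$, and hence for any two scenarios.

In section 4, we prove three lower bounds.

- For every $\omega\ge3$, there is a fixed pattern of width $\omega$ for which error $\Delta(\omega)-1$ is NP-hard to guarantee.
- For every pattern of width at least 3, deciding whether $z_{IP}=z_{LP}$ is strongly NP-complete. For one scenario, this is the question that the strengthened LP of [11] answers.
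- For every pattern with at least two scenarios, the convex hull of the optimal routings on $n$ nodes can have extension complexity $2^{\Omega(n)}$.

The first bound uses a theorem of Brandts, Wrochna and Živný [2], and the third uses a theorem of Jia, Svensson and Yuan [5]. Both are stated where they are needed. Section 5 gives concluding remarks.

## 2. Analysis of the LP Relaxation

The ring has nodes $1,\dots,n$ and link set $E=\{1,\dots,n\}$, where link $e$ joins nodes $e$ and $e+1$ modulo $n$. We use the following notation.

- $K$: the set of commodities. Several commodities may have the same end nodes.
- $o_k<d_k$ and $r_k$: the end nodes and the positive integer demand of commodity $k$.
- $P_k^+=\{o_k,\dots,d_k-1\}$ and $P_k^-=E\setminus P_k^+$: its two paths.
- $x_k$: the amount sent along $P_k^+$. The remainder $r_k-x_k$ is sent along $P_k^-$.
- $\mathcal X$: the set of classes. Each commodity belongs to one class, and a class may be empty.
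- $\mathcal S$: the set of scenarios, each a nonempty subset of $\mathcal X$. We put $S=|\mathcal S|$.
- $\ell_X(x,e)$: the load that class $X$ places on link $e$. We put $\ell_\sigma(x,e)=\sum_{X\in\sigma}\ell_X(x,e)$.

The problem is
$$
\begin{aligned}
\text{(SRLP)}\qquad \min\ \ &z\\
\text{s.t.}\ \ &\ell_\sigma(x,e)\le z &&\text{for all }\sigma\in\mathcal S,\ e\in E,\\
&0\le x_k\le r_k,\ \ x_k\text{ integer} &&\text{for all }k\in K.
\end{aligned}
$$
A *routing* is a real vector with $0\le x\le r$, and its *value* is $\max_{\sigma,e}\ell_\sigma(x,e)$.

Our upper bounds also allow integer bounds $0\le l_k\le x_k\le u_k\le r_k$. In that case we route $l_k$ units along $P_k^+$ and $r_k-u_k$ units along $P_k^-$ in advance. This leaves demands $u_k-l_k$ and adds an integer constant $b_\sigma(e)$ to each load. None of our lower bounds uses such bounds.

**Definition 1** The pair $(\mathcal X,\mathcal S)$ is a *pattern* if no scenario contains another, every class lies in some scenario, and no two classes lie in exactly the same scenarios. Its *width* is $\omega=\max_\sigma|\sigma|$. Each class has an incidence vector in $\{0,1\}^{\mathcal S}$. The *rank* $\rho$ is the largest number of classes of one scenario whose incidence vectors are linearly independent.

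Any instance can be put in this form by dropping redundant scenarios and unused classes and then merging classes. Note that $\omega\le2^{S-1}$.

For links $e$ and $f$, let $D_X(e,f)$ be the total demand of those commodities $k$ of class $X$ for which $e$ and $f$ lie on different paths of $k$. In particular, $D_X(e,e)=0$. The following is the ring case of the theorem of Okamura and Seymour [10].

**Proposition 1** (i) For every routing, $\ell_X(x,e)+\ell_X(x,f)-D_X(e,f)$ is nonnegative. It is even if the routing is integer.

(ii) Let $y\in\mathbb Z^E$. If $y_e+y_f-D_X(e,f)$ is nonnegative and even for all $e,f\in E$, then an integer routing of class $X$ with loads at most $y$ can be found in polynomial time.

*Proof.* See Appendix. □

For $\pi\in\{0,1\}^{\mathcal X}$, put $\pi_X(e)=\pi_X+D_X(n,e)$. By proposition 1(i), each integer routing has a *parity vector* $\pi$ such that $\ell_X(x,e)\equiv\pi_X(e)\pmod2$ for all $X$ and $e$.

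**Proposition 2** Let $x$ be any routing and $\pi\in\{0,1\}^{\mathcal X}$. Let $y_X(e)$ be the unique integer with
$$y_X(e)\equiv\pi_X(e)\pmod 2,\qquad \ell_X(x,e)-1<y_X(e)\le\ell_X(x,e)+1.\tag{1}$$
Then an integer routing $x'$ with $\ell_X(x',e)\le y_X(e)$ for all $X$ and $e$ can be found in polynomial time.

*Proof.* We have $D_X(e,f)\equiv D_X(n,e)+D_X(n,f)\pmod2$, so $y_X(e)+y_X(f)-D_X(e,f)$ is even. It exceeds $-2$ by proposition 1(i), so it is nonnegative. Apply proposition 1(ii) to each class. □

We next prepare the tools for the lower bounds. The first lets every scenario have its own link capacities.

**Proposition 3** Take an instance with total demand $R\ge1$, and integers $0\le c_\sigma(e)\le R$. Put $\operatorname{ex}(x)=\max_{\sigma,e}(\ell_\sigma(x,e)-c_\sigma(e))$ and $z^*=(\omega+1)R$. By subdividing links and adding commodities, we can construct an instance with the same pattern, $2Sn$ nodes and demands at most $z^*$, with the following properties.

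(i) A new routing of value $z$ restricts to an old routing $x$ with $\operatorname{ex}(x)\le z-z^*$.

(ii) Every old routing $x$ extends, by integer values, to a new routing of value at most $z^*+\max\{\operatorname{ex}(x),0\}$.

*Proof.* See Appendix. □

**Definition 2** A *two-list system* has variables, each assigned to a class, and two ordered lists of rows. An *upper* row bounds a sum of variables from above by an integer, and a *lower* row bounds such a sum from below by an integer. A row has at most one variable of each class, and its nonempty set of classes is its *shape*. We require that the variables of each class can be numbered so that, in each of the two lists, their numbers appear in nondecreasing order.

The *violation* of an upper row is its left side minus its right side, and the violation of a lower row is the reverse. The violation of a vector is the largest violation of a row. A vector is *admissible* if it is integer and all variables within each class have the same parity.

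**Proposition 4** Fix a pattern. Consider a two-list system on classes $\mathcal Y\subseteq\mathcal X$ in which every shape has the form $\sigma\cap\mathcal Y$ with $\sigma\in\mathcal S$. Let $M$ be a positive integer bounding the absolute values of its right sides. In time polynomial in $M$ and the size of the system, we can construct an integer $z^*$ and an instance with this pattern and polynomially bounded demands, with the following properties.

(i) A routing of value $z$ gives a vector of violation at most $z-z^*$. The vector is admissible if the routing is integer.

(ii) A vector with entries in $[-M,M]$ and violation at most $v$, where $v\ge0$, gives a routing of value at most $z^*+v$. The routing is integer if the vector is admissible.

*Proof.* See Appendix. □

We can now bound the gap. In the lower bound, a sequence of variables is forced to rise. A fractional solution rises gradually, but an integer solution must jump. Inside every step we place another such sequence, so that jumps of different classes must coincide somewhere. The descent through nested blocks resembles tree arguments in discrepancy theory, such as that of [9].

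**Theorem 1** For every pattern, the following hold.

(a) Every instance satisfies $z_{IP}-z_{LP}\le\omega$, also with integer bounds.

(b) For every $\varepsilon>0$, some instance satisfies $z_{IP}-z_{LP}\ge\rho-\varepsilon$.

*Proof.* For (a), apply proposition 2 to an optimal fractional routing.

For (b), assume $\varepsilon\le1$. Let $X_1,\dots,X_\rho$ be classes of a scenario $\sigma_0$ with independent incidence vectors. For $u\in\mathbb R^\rho$, write $\sigma\cdot u=\sum_{j:X_j\in\sigma}u_j$. By independence, there is a constant $\Gamma$ such that $\|u\|_\infty\le\Gamma\max_\sigma|\sigma\cdot u|$ for all $u$. Choose integers $\Lambda>2\Gamma(\rho+1)$ and $L\ge\rho\Lambda/\varepsilon$.

A *position* is a word $p\in\{0,\dots,2L\}^{\rho-1}\times\{0,1\}$. For $j<\rho$, class $X_j$ has variables $t[p_1,\dots,p_{j-1};i]$, $0\le i\le L$, for every prefix of length $j-1$. Class $X_\rho$ has one variable $t[p]$ for each position. Define $t^+(p),t^-(p)\in\mathbb R^\rho$ by
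$$
t_j^+(p)=t[p_1,\dots,p_{j-1};\lceil p_j/2\rceil],\qquad
t_j^-(p)=t[p_1,\dots,p_{j-1};\lfloor p_j/2\rfloor]\qquad(j<\rho),
$$
and $t_\rho^+(p)=t_\rho^-(p)=t[p]$. Define a reference vector $\bar t$ by
$$\bar t[p_1,\dots,p_{j-1};i]=\Lambda i/L,\qquad \bar t[p]=p_\rho-\sum_{j<\rho}\bar t_j^{\,-}(p).$$

Go through the positions in lexicographic order. At position $p$, append the rows
$$\sigma_0\cdot t^+(p)\le p_\rho,\qquad \sigma_0\cdot t^-(p)\ge p_\rho.\tag{2}$$
For every other scenario $\sigma$ that meets $\{X_1,\dots,X_\rho\}$, also append
$$\sigma\cdot t^+(p)\le\lceil\sigma\cdot\bar t^{\,+}(p)\rceil,\qquad \sigma\cdot t^-(p)\ge\lfloor\sigma\cdot\bar t^{\,-}(p)\rfloor.$$
The variables of each class appear in lexicographic order in both lists, so this is a two-list system.

We have $0\le\sigma\cdot(\bar t^{\,+}(p)-\bar t^{\,-}(p))\le\varepsilon$. Hence $\bar t$ has violation at most $\varepsilon$, and both right sides belonging to $\sigma$ and $p$ lie within 2 of $\sigma\cdot\bar t^{\,+}(p)$.

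Suppose that an admissible vector $t$ has violation at most $\rho-1$. If $t^+(p)\ge t^-(p)$ componentwise, the rows at $p$ give $|\sigma\cdot(t^+(p)-\bar t^{\,+}(p))|\le\rho+1$ for all $\sigma$. Therefore
$$\|t^+(p)-\bar t^{\,+}(p)\|_\infty\le\Gamma(\rho+1).\tag{3}$$

We choose $p_1,\dots,p_{\rho-1}$ in turn so that $t_j^+(p)-t_j^-(p)\ge2$ for every $j<\rho$. Suppose that $p_1,\dots,p_{j-1}$ are chosen. Inequality (3) applies to the two positions with this prefix, with $p_j\in\{0,2L\}$, and with all later coordinates zero. It gives
$$t[p_1,\dots,p_{j-1};L]-t[p_1,\dots,p_{j-1};0]\ge\Lambda-2\Gamma(\rho+1)>0.$$
So this sequence increases from some index $i-1$ to $i$. By admissibility, it increases by at least 2. Take $p_j=2i-1$.

For both values of $p_\rho$, the violations of the two rows (2) now sum to at least $2(\rho-1)$. Each is therefore exactly $\rho-1$, and $\sigma_0\cdot t^+(p)=p_\rho+\rho-1$. The two variables of class $X_\rho$ with this prefix then differ by 1, which contradicts admissibility.

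Thus every admissible vector has violation at least $\rho$. Proposition 4, with $M$ large enough, gives $z_{LP}\le z^*+\varepsilon$ and $z_{IP}\ge z^*+\rho$. □

**Remark 1** In each of the following cases $\rho=\omega$, so the supremum of the gap is exactly $\omega$.

(i) The width is at most 3. The vectors of the classes in one scenario have a common coordinate equal to 1, and no three vertices of a cube are collinear.

(ii) The pattern is a scenario tree. Here the classes are the nodes of a rooted tree whose inner nodes have at least two children, and the scenarios are the paths from the root to the leaves. The vectors along a path have strictly nested supports.

(iii) The scenarios are $\{X_1,\dots,X_S\}$ and $\{X_j,Y_j\}$ for $2\le j\le S$. Here $\rho=S$.

## 3. Strengthened Linear Programs

The inequalities of [11] exploit the parities of the link loads. With several classes, we enumerate these parities instead.

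For $\pi\in\{0,1\}^{\mathcal X}$ and an integer $z$, let $c_\sigma(e)$ be the largest integer that is at most $z-b_\sigma(e)$ and congruent to $\sum_{X\in\sigma}\pi_X(e)$ modulo 2. Here $b_\sigma(e)=0$ if no bounds are imposed. Define
$$Q(\pi,z)=\{x:\ 0\le x\le r,\ \ \ell_\sigma(x,e)\le c_\sigma(e)\text{ for all }\sigma,e\}.$$
A routing has a *tie* at $(X,e)$ if $\ell_X(x,e)$ is an integer whose parity differs from that of $\pi_X(e)$. Ties are exactly the cases of equality on the right of (1).

The device of choosing an LP solution without ties comes from algorithms for promise satisfiability [1]. For width 2, it is closely related to Schrijver's treatment of integer systems with two variables per inequality [12].

**Proposition 5** In polynomial time, we can find a point of $Q(\pi,z)$ without ties or conclude that there is none.

*Proof.* See Appendix. □

**Theorem 2** An integer routing of value at most $z_{IP}+\Delta(\omega)$ can be found in time $2^{|\mathcal X|}$ times a polynomial in the input size, also with integer bounds. In particular, SRLP is solvable in polynomial time for every fixed pattern of width at most 2.

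*Proof.* Find the least integer $z\ge z_{LP}$ for which some $Q(\pi,z)$ contains a point $x$ without ties. An optimal integer routing with parity vector $\pi'$ is such a point of $Q(\pi',z_{IP})$. Hence $z\le z_{IP}$, and by theorem 1 at most $\omega+1$ values of $z$ are tried.

Apply proposition 2 to $x$ and $\pi$. As there are no ties,
$$\sum_{X\in\sigma}y_X(e)-c_\sigma(e)<|\sigma|\le\omega.$$
The left side is even, so it is at most $\Delta(\omega)$. The resulting routing has value at most $z+\Delta(\omega)$. □

## 4. Limits of Further Strengthening

We build two-list systems by appending rows to both lists in steps. One class $C$ has a special role. A *bundle* is a sequence of variables of class $C$ that have appeared, in this order, in the lower list but not yet in the upper list.

To *join* a variable $c$ of the bundle to a new variable $c'$ *through* a class $Y\ne C$, we introduce a variable $y$ of class $Y$ and the rows
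$$c+y\le0,\qquad y+c'\ge0.$$
A vector of violation at most $v$ then satisfies $c'\ge c-2v$. Conversely, if $c'\ge c$, both rows hold with $y=-c$.

In one step, we append upper rows in the order of the old bundle and lower rows in the order of the new bundle. The step respects definition 2 if the new variables of each class $Y\neq C$ occur in the same order in both lists.

**Remark 2** A bundle of $N$ variables can be put in any order in $\lceil\log_2N\rceil$ steps, using joins through two classes $A$ and $B$. Write the target positions in binary. In step $i$, join the variables whose $i$th lowest bit is 0 through $A$ and place them first. Join the others through $B$ and place them last, keeping the order within each group. This is radix sorting. Similar rearrangements occur in queue layouts of subdivided graphs [3].

We use the following special case of the main theorem of [2].

**Fact 1** Fix $\omega\ge3$. We are given variables with domain $\{1,\dots,\omega\}$, and clauses, each a list of $\omega-1$ pairs $(v,a)$ of a variable and a value. An assignment *hits* $(v,a)$ if it gives $v$ the value $a$. It is NP-hard to distinguish the following two cases.

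- *Yes:* some assignment hits at most one pair of every clause.
- *No:* every assignment hits all pairs of some clause.

In the terms of [2], this is $(1,g,k)$-SetSAT with set size $s$ and domain size $s+1$, which is NP-hard whenever $g/k<s/(s+1)$. Here $g=\omega-2$ and $k=s=\omega-1$.

**Theorem 3** Let $\omega\ge3$.

(a) There is a pattern of width $\omega$ with $\omega+1$ scenarios for which it is NP-hard, given an instance and an integer $z^*$, to distinguish $z_{IP}\le z^*$ from $z_{IP}\ge z^*+\omega-2$.

(b) There is a pattern of width $\omega$ for which it is NP-hard to distinguish $z_{IP}\le z^*$ from $z_{IP}\ge z^*+\Delta(\omega)$.

Both statements hold with polynomially bounded demands.

*Proof.* (a) The scenarios are $\{X_1,\dots,X_\omega\}$ and $\{X_j,C\}$ for $1\le j\le\omega$. Take an instance of fact 1 with $m$ clauses. Let $L\ge2$ be the least integer such that
$$L\ge(h+3)\omega^2,\qquad\text{where }h=\lceil\log_2(mL^{\omega-1})\rceil.\tag{4}$$
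For fixed $\omega$, we have $L=O(\log(m+1))$.

For $1\le j\le\omega-1$, a *block* of level $j$ is a word $\beta=(\gamma,i_1,\dots,i_{j-1})$, where $\gamma$ is a clause and the other entries lie in $\{1,\dots,L\}$. Its *label* is the $j$th pair of $\gamma$. A *leaf* is a word $(\gamma,i_1,\dots,i_{\omega-1})$ of the same kind. Blocks and leaves form a forest under the prefix order, and there are at most $mL^{\omega-1}$ blocks. We build a system in four stages.

*Stage 1.* For each variable $v$ in turn, introduce $s_{v,a}$ of class $X_a$ for $1\le a\le\omega$, and append the row
$$\textstyle\sum_a s_{v,a}\le-2L.$$
For each $a$ and each block $\beta$ labelled $(v,a)$, append $s_{v,a}+c_\beta^0\ge0$, with a new variable $c_\beta^0$ of class $C$. These variables form a bundle.

*Stage 2.* Using at most $h$ steps of joins through $X_1$ and $X_2$, put the bundle in the order in which a lexicographic depth-first traversal enters the blocks. Call the resulting variables $c_\beta$.

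*Stage 3.* Give each block $\beta$ of level $j$ variables $t[\beta;0],\dots,t[\beta;L]$ of class $X_j$. Introduce one variable $c_\infty$ of class $C$. Now traverse the forest.

- On entering a block $\beta$, append $t[\beta;0]+c_\beta\le0$.
- On leaving it, append $t[\beta;L]+c_\infty\ge0$.
- At a leaf $(\gamma,i_1,\dots,i_{\omega-1})$ with ancestors $\beta_1,\dots,\beta_{\omega-1}$, introduce a new variable $w$ of class $X_\omega$ and append
$$\sum_j t[\beta_j;i_j]+w\le2,\qquad \sum_j t[\beta_j;i_j-1]+w\ge0.\tag{5}$$

*Stage 4.* Introduce $q_j$ of class $X_j$ for $1\le j\le\omega$. Append $q_j+c_\infty\le0$ for every $j$, and $\sum_jq_j\ge0$.

The variables of a block occur in the order $0,\dots,L$ in both lists, and blocks of the same level follow one another. The variable $c_\infty$ follows all other variables of class $C$ in both lists. Thus we have a two-list system of polynomial size.

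*The Yes case.* Take an assignment that hits at most one pair of each clause. Put $s_{v,a}=-2L$ if $(v,a)$ is hit, and $s_{v,a}=0$ otherwise. For a block $\beta$ labelled $(v,a)$, carry the value $-s_{v,a}$ unchanged from $c_\beta^0$ to $c_\beta$. Put $t[\beta;i]=-2(L-i)$ if the label is hit, and $t[\beta;i]=0$ otherwise. Put $c_\infty=0$ and all $q_j=0$.

At each leaf, choose $w$ to make the lower row of (5) an equality. The upper row then holds, because at most one ancestor has a hit label. All rows are satisfied, and all entries are even and lie in $[-M,M]$, where $M=2\omega L$.

*The No case.* Consider an admissible vector of violation at most $\omega$. For each $v$, some $a$ has $s_{v,a}\le1-2L/\omega$. Assign this value to $v$. The assignment hits all pairs of some clause $\gamma$. For every block $\beta$ of $\gamma$, stages 1 to 3 give
$$t[\beta;0]\le1-2L/\omega+(2h+2)\omega.$$
Stage 4 gives $c_\infty\le\omega+1$, and hence $t[\beta;L]\ge-2\omega-1$. By (4),
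$$t[\beta;L]-t[\beta;0]\ge2L/\omega-(2h+4)\omega-2>0.$$
So every block of $\gamma$ has an index $i$ with $t[\beta;i]-t[\beta;i-1]\ge2$.

Following these indices from the root, we reach a leaf at which the violations of the rows (5) sum to at least $2(\omega-1)-2$. One of them is at least $\omega-2$. Thus every admissible vector has violation at least $\omega-2$, and proposition 4 proves (a).

(b) If $\omega$ is even, then $\Delta(\omega)=\omega-2$ and we are done. Let $\omega$ be odd. If all variables of $X_1,\dots,X_\omega$ are even, then the violations in (5) are even, and the bound in the No case improves to $\omega-1=\Delta(\omega)$. It remains to force some $\omega$ classes to be even.

Take classes $X_1,\dots,X_{3\omega-2}$ and $C$. The scenarios are all sets $T$ of $\omega$ classes $X_j$, and all pairs $\{X_j,C\}$. Start with one variable $p_j$ of each class $X_j$ and the rows
$$\sum_{X_j\in T}p_j\le0,\qquad\sum_{X_j\in T}p_j\ge0\qquad\text{for all }T.$$
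Then append, for every $T$, a copy of the system from (a), with new variables in the classes $T\cup\{C\}$.

In the Yes case, put all $p_j=0$ and use the even solution in every copy. In the No case, suppose that an admissible vector has violation at most $\omega-2$. At most $\omega-1$ of the $p_j$ are positive, and at most $\omega-1$ are negative. So at least $\omega$ of them are zero, and all variables of their classes are even. The copy on $\omega$ of these classes has violation at least $\omega-1$, a contradiction. Proposition 4 completes the proof. □

Theorem 3 concerns particular patterns. For exact solution, width 3 is always an obstacle.

**Theorem 4** For every pattern of width at least 3, it is strongly NP-complete to decide whether $z_{IP}=z_{LP}$.

*Proof.* Membership in NP is clear. Take three classes of one scenario, and intersect every scenario with this triple. A proper nonempty intersection separates one class from the other two. Every pair of classes is separated by some scenario, so at least two different classes are split off in this way. After naming the classes $A,B,C$ suitably, we therefore have the shape $ABC$ together with one of the following pairs of shapes:
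$$\text{(I) } AC,\ BC;\qquad\text{(II) } B,\ BC;\qquad\text{(III) } A,\ B.$$

*Case (I).* Besides joins, we use the operations below. The letters $a,b,c$ denote variables of classes $A,B,C$, and every operation has its own $a$ and $b$.

| Operation | Upper rows | Lower rows | Consequence |
|---|---|---|---|
| Source $g$, output $c'$ | $a+b+c\le-g$ | $a+c\ge0$; $b+c'\ge0$ | $c'\ge g$ |
| Split $c$ into $c',c''$ | $a+b+c\le0$ | $a+c'\ge0$; $b+c''\ge0$ | $c'+c''\ge c$ |
| Add $c,c'$, output $c''$ | $a+c\le0$; $b+c'\le0$ | $a+b+c''\ge0$ | $c''\ge c+c'$ |
| Sink $g$, input $c$ | $b+c\le0$; $a+c'\le0$ | $a+b+c'\ge-g$ | $c\le g$ |

Conversely, when the consequence holds, the rows are satisfied by the respective choices
$$(a,b,c)=(0,-g,0),\quad (a,b)=(-c',-c''),\quad (a,b)=(-c,-c'),\quad (a,b,c')=(0,-c,0).$$
Sources are used only to start a bundle, with all rows $a+c\ge0$ listed before all rows $b+c'\ge0$. A sink is applied only to a bundle of one variable. Splits and additions act on consecutive places, and the rest of the bundle is joined through $A$. These rules respect definition 2.

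Begin with a source 0, one join through $A$, and a sink 0. These rows form a chain of inequalities from 0 to 0, so no real vector satisfies all of them strictly. In any solution, one variable of each class is zero. Hence every admissible solution of the whole system will be even.

Now take an instance $(G,\kappa)$ of vertex cover [7], with $N$ vertices and $\kappa\le N$. Adding a disjoint triangle raises $N$ by 3 and $\kappa$ by 2, so we may assume $2\kappa\ge N$. Append the following.

1. Start a bundle with a source 2 for each edge and a source 0 for each vertex. Label each of the latter outputs by its vertex.
2. Split each edge variable into two variables, labelled by the ends of the edge.
3. Sort the bundle by label, using remark 2. Join all variables labelled $v$ through $A$ to one new variable $c_v$.
4. Add the variables $c_v$ one at a time, and finish with a sink $2\kappa$.

In an admissible solution, every $c_v$ is nonnegative and their sum is at most $2\kappa$. The two parts of an edge variable are even and sum to at least 2, so some end $v$ of each edge has $c_v\ge2$. This gives a cover of size at most $\kappa$.

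Conversely, given such a cover, split each edge variable as $2+0$, with the 2 at a covering end. This gives an even solution. Splitting every edge variable as $1+1$ gives a real solution in all cases, because $N\le2\kappa$.

By proposition 4 with $M=2N$, we have $z_{LP}=z^*$, and $z_{IP}=z^*$ exactly when the cover exists.

*Cases (II) and (III).* Every variable of class $A$ or $B$ above occurs exactly once in each list. To *pad* a row with a class $Y\in\{A,B\}$ that it lacks, add a new variable $y$ of class $Y$ to it. If the row is upper, insert $y\ge0$ in the lower list. If it is lower, insert $y\le0$ in the upper list. Choose the place of insertion so that class $Y$ has the same order in both lists.

The two new rows imply the old row, and they imply it strictly if they hold strictly. Old solutions extend by $y=0$, and even solutions stay even. So padding preserves all the conclusions above.

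Padding every row of shape $AC$ with $B$ gives case (II). Padding, in addition, every row of shape $BC$ with $A$ gives case (III). □

Finally, we turn to the convex hull. The *extension complexity* of a polyhedron is the least number of inequalities in a linear system that projects onto it. It does not increase when we pass to a face or a projection.

**Fact 2** ([5, Theorem 1.1]) Take a bipartite graph with $N$ vertices on each side, in which every two vertices on opposite sides are joined by one red and one blue edge. For some $\kappa=\kappa(N)$, the convex hull of the perfect matchings with exactly $\kappa$ red edges has extension complexity $2^{\Omega(N)}$.

**Theorem 5** For every fixed pattern with at least two scenarios, there are instances on $n$ nodes, for arbitrarily large $n$, such that $z_{IP}=z_{LP}$ and the convex hull of the optimal integer routings has extension complexity $2^{\Omega(n)}$. Their total demand is polynomial in $n$.

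*Proof.* Choose scenarios $\sigma_1\ne\sigma_2$ and a class $X\in\sigma_1\setminus\sigma_2$. Place nodes $u_1,\dots,u_N,u_1',\dots,u_N',v_1,\dots,v_N$ on a ring in this order. Give class $X$ the unit commodities $u_iv_j$, $u_iu_i'$ and $u_i'v_j$ for all $i,j$.

The change of load across a node $w$ is
$$\sum_{k:\,o_k=w}(2x_k-1)-\sum_{k:\,d_k=w}(2x_k-1),$$
and the load on the last link is $\sum_k(1-x_k)$. Hence two routings have the same loads exactly when they have the same sum $\sum_kx_k$ and the same net outflow $\sum_{o_k=w}x_k-\sum_{d_k=w}x_k$ at every node.

Consider the integer routings with net outflow 1 at each $u_i$, 0 at each $u_i'$, and $-1$ at each $v_j$. They correspond to the perfect matchings of fact 2, where $u_iv_j$ represents a blue edge and $u_iu_i'v_j$ a red edge. The sum $\sum_kx_k$ is $N$ plus the number of red edges. So there is a load vector $\ell^*$ that is attained by exactly those integer routings that represent matchings with $\kappa$ red edges.

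Apply proposition 3 with $c_{\sigma_1}=\ell^*$, $c_{\sigma_2}=0$, and all other capacities equal to $R$. Scenario $\sigma_2$ ensures that $\operatorname{ex}(x)\ge0$ for all $x$, so $z_{LP}=z_{IP}=z^*$.

The optimal integer routings project onto the old integer routings with loads at most $\ell^*$. In the convex hull of the latter, the points with loads equal to $\ell^*$ form a face. This face projects onto the polytope of fact 2. The new ring has $n=6SN$ nodes, which proves the bound. □

The optimal solutions form a face of the convex hull of all feasible solutions, so that hull obeys the same lower bound. Thus the compact description for one scenario has no counterpart for two, although the optimum can still be found in polynomial time.

## 5. Concluding Remarks

We have shown how far the LP-based approach to ring loading extends to a fixed pattern of scenarios. Unless P = NP, the problem is polynomial exactly for the patterns of width at most 2. Under the same assumption, $\Delta(\omega)$ is the least additive error attainable in polynomial time for all patterns of width $\omega$. The algorithm of theorem 2, which attains it, can be summarized as follows.

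**Algorithm S:**

*Step 1:* Solve the LP relaxation and put $z=\lceil z_{LP}\rceil$.

*Step 2:* For each $\pi\in\{0,1\}^{\mathcal X}$, look for a point of $Q(\pi,z)$ without ties. If none is found, increase $z$ by 1 and repeat this step.

*Step 3:* Round the class loads of the point found by (1), and route each class by proposition 1.

If the pattern is part of the input, even width 2 is NP-hard. On a ring with four nodes, give each vertex of a graph a class with unit commodities $\{1,3\}$ and $\{2,4\}$, and let the edges be the scenarios. The four routings of a class have the four rotations of $(2,1,0,1)$ as load vectors. Hence $z_{IP}\le3$ exactly when the graph is 4-colourable.

Two questions remain open. First, for $S\ge3$ arbitrary scenarios, theorem 1 only places the worst gap between $S$ and $2^{S-1}$. Second, theorem 3 gives the best error for the worst pattern of each width, and we do not know the best error for each individual pattern.

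## Appendix

**Proof of Proposition 1.** A commodity contributes $r_k$ to $\ell_X(x,e)+\ell_X(x,f)$ if $e$ and $f$ lie on different paths of $k$. Otherwise it contributes $2x_k$ or $2(r_k-x_k)$. This proves (i).

For (ii), put $s(e,f)=y_e+y_f-D_X(e,f)$. Suppose that we route one unit of $k$ along a path $P$, reducing both $r_k$ and the capacities on $P$ by 1. Then $s(e,f)$ decreases by 2 if $e,f\in P$, and is unchanged otherwise. So the hypothesis is preserved unless $P$ contains a pair with $s=0$.

While $r_k>0$, the two paths of $k$ cannot both contain such a pair. To see this, let $e,f\in P_k^+$ and $g,h\in P_k^-$ be in cyclic order, allowing $e=f$ and $g=h$. Then
$$s(e,g)+s(f,h)=s(e,f)+s(g,h)-2r',$$
where $r'$ is the total demand between the nodes lying between $f$ and $g$ and those lying between $h$ and $e$. Since $r'\ge r_k>0$, we cannot have $s(e,f)=s(g,h)=0$.

We may therefore send $\min\{r_k,\frac12\min_{e,f\in P_k^+}s(e,f)\}$ units along $P_k^+$, and all remaining units along $P_k^-$. Do this for each commodity in turn. At the end, $s(e,e)\ge0$ says that the remaining capacity of $e$ is nonnegative. □

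**Proof of Proposition 3.** Subdivide each link $e$ into $2S$ links, and assign two of them to each scenario $\sigma$. For each of these two links and each class $X\in\sigma$, add a commodity of class $X$ between the ends of the link. Choose integer demands, each at least $R$, whose sum over $X\in\sigma$ is $z^*-c_\sigma(e)$. This is possible because $z^*-c_\sigma(e)\ge\omega R$.

(i) Let $g,g'$ be the two links assigned to $e$ and $\sigma$. Each path of a commodity added for $g$ or $g'$ contains exactly one of these two links. So the loads of $\sigma$ on $g$ and $g'$ sum to at least $2\ell_\sigma(x,e)+2(z^*-c_\sigma(e))$. This sum is at most $2z$, which gives (i).

(ii) Route each added commodity along its own link. On a link assigned to $e$ and $\sigma$, scenario $\sigma$ has load $z^*+\ell_\sigma(x,e)-c_\sigma(e)$. Any other scenario lacks some class of $\sigma$. It therefore carries at most $z^*-R$ added units on this link, and at most $R$ old units. □

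**Proof of Proposition 4.** If a variable is missing from a list, insert at the proper place a dummy row that contains only this variable and imposes no constraint. Form a ring with one link for each upper row, followed by one link for each lower row.

Let $t_1,\dots,t_m$ be the variables of a class $X$, where $m=m_X$. For each $i$, create a commodity of class $X$ with demand $2M$. Its path $P^+$ starts with the first upper row containing $t_i$ and ends just before the first lower row containing $t_i$. Write its routing variable as $M+y_i$, and put
$$t_j=\sum_{i\le j}y_i-\sum_{i>j}y_i.\tag{6}$$
An upper row containing $t_j$ lies on the path $P^+$ of commodity $i$ exactly when $i\le j$. A lower row containing $t_j$ lies on it exactly when $i>j$. So class $X$ has load $m_XM+t_j$ on the former and $m_XM-t_j$ on the latter.

If $y$ is integer, all $t_j$ in (6) have the same parity. Conversely, (6) is solved by $y_j=(t_j-t_{j-1})/2$, where $t_0=-t_m$. This solution is integer if $t$ is admissible, and it lies in $[-M,M]$ if $t$ does.

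For a row with shape $\tau$ and right side $c$, choose a scenario $\sigma$ with $\sigma\cap\mathcal Y=\tau$. On the link of this row, give $\sigma$ the capacity $M\sum_{X\in\tau}m_X+c$ if the row is upper, and $M\sum_{X\in\tau}m_X-c$ if it is lower. Load minus capacity is then the violation of the row.

Set all other capacities equal to the total demand $R$. All capacities lie in $[0,R]$, and proposition 3 gives both assertions. □

**Proof of Proposition 5.** Assume that $Q=Q(\pi,z)$ is nonempty. For each of the $N=n|\mathcal X|$ affine functions $\ell_X(\cdot,e)$, compute a minimizing vertex and a maximizing vertex of $Q$. If some function is constant on $Q$ and tied, every point has a tie.

Otherwise, start from any of these vertices. Suppose that the current point $x$ has a tie in some function. One of the computed vertices $x'$ gives that function a different value. Let $R$ be the total demand, and consider the points
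$$x+\theta(x'-x),\qquad\theta=\frac{j}{N(R+1)},\quad j=1,\dots,N.$$
For $0\le\theta\le1/(R+1)$, every function varies by less than 1. So each function is either constant on this interval or tied for at most one $\theta$ in it.

The chosen function is tied at $\theta=0$, and hence at none of the $N$ points. Each of the at most $N-1$ functions that are not tied at $x$ excludes at most one point. We can therefore move to a point with fewer ties.

After at most $N$ moves, no tie remains. Every point visited is a convex combination of the computed vertices, with coefficients that are multiples of $(N(R+1))^{-N}$. Thus all numbers have polynomial size. □
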